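# Lower Bounds for Probabilistically Exact Inner Convexification of Banded Quadratic Optimization with Indicators

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fattahi and Gómez showed that well-conditioned banded quadratic problems with indicators have inner convexifications that are exact with probability $1-\delta$ and have size polynomial in $n/\delta$. The degree of this polynomial depends on a lower bound $\beta_0$ on the regularization coefficients. We show that their bound has the right form, even among semidefinite formulations. For one explicit matrix of bandwidth two, standard Gaussian data, small $\beta_0$, large $n$ and $\delta\le1/20$, every inner convexification that is exact for all coefficients at least $\beta_0$ has size at least $\min\{e^{\Omega(n)},(n/\delta)^\gamma\}$, where $\log\gamma=\Omega(\log^2(1/\beta_0))$. Their construction attains $\log\gamma=O(\log^2(1/\beta_0))$. If all positive coefficients are allowed, an inner formulation of subexponential size is exact only with exponentially small probability. A power of $1/\delta$, capped at $e^{\Omega(n)}$, remains necessary for a single regularization vector.

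## 1 Introduction

For a positive definite matrix $Q\in\mathbb R^{n\times n}$, consider

$$\min_{(t,x,z)\in\mathcal P}\ t+\alpha^\top x+\beta^\top z,\tag{1}$$

$$\mathcal P=\{(t,x,z)\in\mathbb R_+\times\mathbb R^n\times\{0,1\}^n:\ t\ge x^\top Qx,\ x\circ(\mathbf 1-z)=0\}.$$

In sparse inference, $\alpha$ holds random observations and $\beta$ holds tuning parameters. One would like a single convex formulation that serves for many choices of both.

Fattahi and Gómez [5] ask for a convex subset of $\operatorname{conv}(\mathcal P)$ that, for most $\alpha$, gives the value of (1) for every $\beta$ in a prescribed family. They assume a banded $Q$ with bounded spectrum, suitable independent data, and a bound $\beta\ge\beta_0\mathbf 1$ on every nonzero $\beta$ in the family. For fixed bandwidth at least two, they obtain a second-order cone programming (SOCP) formulation of size $O(n\log(n/\delta)\,(n/\delta)^\gamma)$.

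Their construction enumerates all supports between positions at which the data force a run of zeros. This leaves three natural hopes: a better formulation might replace the power of $1/\delta$ by a logarithm, make $\gamma$ independent of $\beta_0$, or dispense with $\beta_0$ altogether. We rule out all three at bandwidth two with Gaussian data. We also determine the order of $\log\gamma$ as $\beta_0\to0$. No complexity assumption is used.

The proofs are in the appendix.

## 2 Inner Convexifications and Their Size

Write $h_K(\alpha,\beta)=\inf\{t+\alpha^\top x+\beta^\top z:(t,x,z)\in K\}$. Throughout, $\alpha$ is standard Gaussian.

**Definition 1 (Exact inner sets).** A closed convex set $K\subseteq\operatorname{conv}(\mathcal P)$ is *$(\Gamma,\delta)$-exact* if

$$\mathbb P\big(h_K(\alpha,\beta)=h_{\mathcal P}(\alpha,\beta)\text{ for all }\beta\in\Gamma\big)\ge1-\delta.$$

Every probabilistically exact convexification in the sense of [5, Definition 2] is such a set. We do not require $K$ to be the hull of a subset of $\mathcal P$.

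**Definition 2 (Size).** Let $\operatorname{sdp}(K)$ be the least $m$ for which $K$ is an affine image of an affine section of the positive semidefinite cone $\mathbb S^m_+$. Define $\operatorname{soc}(K)$ in the same way with the cone $(\mathbb S^2_+)^m$.

Neither quantity increases under affine sections or images, and $\operatorname{sdp}(K)\le2\operatorname{soc}(K)$. An SOCP formulation whose variable count, constraint count and total cone dimension are at most $s$ gives $\operatorname{soc}(K)=O(s)$ [2].

Below, *size* may be read as either quantity. The bounds for $\operatorname{sdp}$ use a theorem of Pelleriti and Pokutta [12], stated in Appendix A.5. The bounds for $\operatorname{soc}$ are proved without it.

For $S\subseteq[n]$, let $x$ minimize $x^\top Qx+\alpha^\top x$ among vectors supported on $S$, and put $p_S(\alpha)=(x^\top Qx,x,\mathbf 1_S)$. This point depends only on $\alpha_S$.

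**Lemma 1 (Forced points).** Let $Q\succeq\lambda I$ with $\lambda>0$, and put $\nabla=2Qx+\alpha$. Suppose that $\lambda x_i^2>\beta_i$ for $i\in S$ and $\nabla_i^2<4\lambda\beta_i$ for $i\notin S$. Then $p_S(\alpha)$ is the unique solution of (1). Whenever (1) has a unique solution, it belongs to every closed $K\subseteq\operatorname{conv}(\mathcal P)$ with $h_K(\alpha,\beta)=h_{\mathcal P}(\alpha,\beta)$.

## 3 Lower Bounds for Banded Structures

Divide the coordinates into consecutive *cells* $(u_j,v_j,u_j',v_j')$, $j\ge1$. We call $u_j,u_j'$ *chain variables* and $v_j,v_j'$ *twins*. Set every coordinate after the $n$th to zero, and define $Q_n$ by

$$x^\top Q_nx=\tfrac14u_1^2+\sum_j\big(r_j^2+r_j'^2+v_j^2+v_jv_j'+v_j'^2\big),\tag{2}$$

$$r_j=u_j-v_j-u_j',\qquad r_j'=u_j'-v_j'-\tfrac12u_{j+1}.$$

This matrix has bandwidth two, and any $L$ consecutive cells induce the principal submatrix $Q_{4L}$. Its eigenvalues lie in $[1/50,6]$ (Lemma 2), so the results of [5] apply. Let $\mathcal P_n$ be the corresponding set $\mathcal P$. All three theorems concern $\mathcal P_n$.

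**Theorem 1 (The exponent).** There are absolute constants $c,C,\beta^*,n_0>0$ with the following property. Let $n\ge n_0$, $0<\beta_0\le\beta^*$, $0<\delta\le1/20$ and $\Gamma=[\beta_0,\infty)^n$. Put

$$\gamma_-=e^{c\log^2(1/\beta_0)},\qquad\gamma_+=e^{C\log^2(1/\beta_0)}.$$

1. Every $(\Gamma,\delta)$-exact set has size at least $\min\{e^{cn},(n/\delta)^{\gamma_-}\}$.
2. Some $(\Gamma,\delta)$-exact set has size at most $\min\{e^{Cn},(n/\delta)^{\gamma_+}\}$.

Part 2 comes from tracking the constants in [5]. The contribution is part 1. It excludes polynomial size whenever $\beta_0$ tends to zero with $n$, however slowly. It forces exponential size once $\log(1/\beta_0)$ exceeds a constant multiple of $\sqrt{\log n}$.

**Theorem 2 (All positive regularization vectors).** There is an absolute $c>0$ such that, for large $n$, every closed convex $K\subseteq\operatorname{conv}(\mathcal P_n)$ of size at most $e^{cn}$ satisfies

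$$\mathbb P\big(h_K(\alpha,\beta)=h_{\mathcal P_n}(\alpha,\beta)\text{ for all }\beta\in(0,\infty)^n\big)\le e^{-cn}.$$

In particular, $\operatorname{conv}(\mathcal P_n)$ has size $e^{\Theta(n)}$.

The abstract of [5] describes the regularization coefficients as arbitrary and nonnegative, while its theorems assume the threshold $\beta_0$. Theorem 2 shows that this assumption cannot be removed.

**Theorem 3 (One regularization vector).** For every $\beta_0>0$ there is $c'>0$ such that, for all sufficiently large $n$ and sufficiently small $\delta$, every $(\{\beta_0\mathbf 1\},\delta)$-exact set has size at least $\min\{e^{c'n},\delta^{-c'}\}$.

**Comparison with existing results.** Tridiagonal matrices have exact formulations of quadratic size [7,11], so two is the smallest bandwidth at which these theorems can hold. The obstruction reported in [5] for bandwidth two is NP-hardness, which concerns worst-case data. We know of no earlier size lower bound for probabilistically exact convexifications.

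Unconditional bounds are known for particular polytopes. For the correlation polytope, Fawzi and Parrilo [6] proved an exponential SOCP bound, and Lee, Raghavendra and Steurer [10] proved a stretched-exponential semidefinite bound. Pelleriti and Pokutta [12] obtained semidefinite bounds exponential in the dimension for stable-set and knapsack polytopes. Encoding such a polytope through one data vector does not suffice here, since a convexification may fail on that vector. Our proofs find a hard structure inside every small inner set that retains enough optimal points.

Our bounds use both the inclusion $K\subseteq\operatorname{conv}(\mathcal P)$ and exactness of the value. They do not cover outer relaxations or the approximate formulations of [4,7].

### 3.1 Key Idea: Twin Variables

Take $n=4L$. A *pattern* $\sigma\in\{0,1,2\}^L$ specifies the support consisting of all chain variables and, in cell $j$, no twin, $v_j$ or $v_j'$, respectively. Write $p_\sigma(\alpha)$ for its point. With $\phi_0'=0$, change the data coordinates bijectively by

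$$\phi_j=\tfrac12(\phi_{j-1}'-\alpha_{u_j}),\quad\phi_j'=\phi_j-\tfrac12\alpha_{u_j'},\quad\xi_j=\phi_j-\tfrac12\alpha_{v_j},\quad\xi_j'=\phi_j'-\tfrac12\alpha_{v_j'}.$$

Let $A=\{j:\sigma_j\ne0\}$. For $j\in A$, the *active datum* $y_j$ is $\xi_j$ or $\xi_j'$, according to the twin used.

**Lemma 2 (Normal form).** We have $\frac1{50}I\preceq Q_n\preceq6I$ for every $n$. For a pattern $\sigma$, set

$$\Lambda=\sum_{j\le L}2^{-j}(\phi_j+\phi_j')+\sum_{j\in A}2^{-j}y_j,\qquad D=1+2\sum_{j\le L}4^{-j}+\sum_{j\in A}4^{-j},$$

and $\ell=\Lambda/D$. At $p_\sigma(\alpha)$ we have $r_j=\phi_j-2^{-j}\ell$ and $r_j'=\phi_j'-2^{-j}\ell$, and the active twin of cell $j$ equals $y_j-2^{-j}\ell$. Moreover,

$$t+\alpha^\top x=\Lambda^2/D-\sum_j(\phi_j^2+\phi_j'^2)-\sum_{j\in A}y_j^2.\tag{3}$$

Formula (3) does not distinguish the two twins. When $\xi_j=\xi_j'$ in many cells, exponentially many supports tie, and a small perturbation plants the square of an arbitrary linear form on them.

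Such ties have probability zero. However, a point that uses one twin does not depend on the datum of the other. Ordinary data therefore force the tied points, and their neighbors, into $K$. Since $K$ is an inner set, it must also satisfy the valid inequalities that come from the exceptional data.

To make this precise, fix a *frame*: a set $J$ of cells, the values $\phi,\phi'$, and the state and active datum of each cell outside $J$. For $U\subseteq J$ and $y\in\mathbb R^J$, let $p(U,y)$ be the point that uses $v_j'$ for $j\in U$, uses $v_j$ for $j\in J\setminus U$, and has active data $y$ on $J$. Let $\mathcal P^J$ consist of the points of $\mathcal P_{4L}$ whose indicators agree with the frame, except possibly on the twins of $J$.

A *test* is a nonnegative function on the subsets of $J$ of the form

$$F(U)=\Big(\sum_{j\in U}a_j\Big)^2+\psi(\mathbf 1_U),\qquad\psi\text{ affine}.$$

Its *displacements* $\eta_U\in\mathbb R^J$ have entries $2^ja_j$ on $U$ and zero elsewhere.

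**Lemma 3 (Twin inequalities).** For almost every $y$ and every test $F$, there are affine functions $f_\epsilon$, with coefficients bounded as $\epsilon\downarrow0$, such that for all small $\epsilon>0$,

$$f_\epsilon\ge0\text{ on }\mathcal P^J,\qquad f_\epsilon\big(p(U,y+\epsilon\eta_U)\big)=\epsilon^2F(U)\quad\text{for all }U\subseteq J.$$

### 3.2 Small Formulations Miss Most Points

For SOCP formulations, we let $\epsilon\to0$ in one cone at a time. Expanding a semialgebraic lift near a generic point is an idea used by Scheiderer [15]. Here the limits take the following form.

A matrix indexed by subsets $U,T$ of a $d$-element set is *sheared* if

$$G(U,T)=\langle NA_UN^\top,B_T\rangle,\qquad N=\begin{pmatrix}1&0\\ \sum_{j\in U\cap T}g_j&1\end{pmatrix},$$

for some $A_U,B_T\in\mathbb S^2_+$ and $g\in\mathbb R^d$.

**Lemma 4 (Sheared matrices).** Let $d$ be even. A sheared matrix that vanishes whenever $|U\cap T|\in\{1,2\}$ is positive on at most $8^{d/2}$ of the $9^{d/2}$ disjoint pairs.

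The proof extends the induction of Kaibel and Weltge [9] and Fawzi and Parrilo [6] to nonzero $g$.

**Proposition 1 (Few twin choices survive).** There is an absolute $c_1>0$ with the following property. Fix a frame with $|J|$ sufficiently large, and let $K\subseteq\operatorname{conv}(\mathcal P_{4L})$ have size at most $e^{c_1|J|}$. For almost every $y$, at most an $e^{-|J|/8}$ fraction of the sets $U\subseteq J$ satisfy $p(U,y)\in K$.

**Proposition 2 (Few random points survive).** There is an absolute $c_2\in(0,1)$ such that, for large $L$, every $K\subseteq\operatorname{conv}(\mathcal P_{4L})$ of size at most $e^{c_2L}$ satisfies

$$\mathbb P_{\alpha,\sigma}\big(p_\sigma(\alpha)\in K\big)\le e^{-c_2L}.$$

Here $\sigma$ is a uniform pattern independent of $\alpha$.

### 3.3 Stable Supports under Gaussian Data

Call a pattern *$\theta$-stable* if every continuous coordinate in its support exceeds $\theta$ in absolute value. If $\theta^2\ge50\beta_0$, Lemma 1 makes its point uniquely optimal for some $\beta\ge\beta_0\mathbf 1$: take $\beta_i=\beta_0$ on the support and $\beta_i$ large elsewhere.

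For a fixed pattern, each coordinate violates stability with probability of order $\theta$. This alone would suggest an exponent polynomial in $1/\beta_0$. We obtain the larger exponent by choosing the twins so as to keep the chain variables away from zero.

**Proposition 3 (Many stable patterns).** Fix $\kappa\in(0,1/2]$. Let $k$ be sufficiently large, and let $L\ge k^2$ be a multiple of $k$. With probability at least $\frac12\exp(-2^{-\kappa k^2}L)$, at least an $e^{-2\kappa L}$ fraction of all patterns are $2^{-8k}$-stable.

Theorem 1 follows by applying Propositions 2 and 3 to disjoint segments, with $k$ proportional to $\log(1/\beta_0)$.

## Appendix A: Proofs

### A.1 Proof of Lemma 1

The objective at $(\hat t,\hat x,\hat z)\in\mathcal P$ exceeds that at $p_S(\alpha)=(t,x,z)$ by at least

$$(\hat t-\hat x^\top Q\hat x)+\sum_i\big[\lambda(\hat x_i-x_i)^2+\nabla_i(\hat x_i-x_i)+\beta_i(\hat z_i-z_i)\big].$$

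We have $\nabla_i=0$ on $S$. Dropping an index of $S$ contributes $\lambda x_i^2-\beta_i>0$. Adding an index contributes at least $\beta_i-\nabla_i^2/(4\lambda)>0$. Every other bracket equals $\lambda(\hat x_i-x_i)^2$. This proves uniqueness.

A unique minimizer over $\mathcal P$ is also the unique minimizer over its hull. On the hull, $t\ge x^\top Qx$ and $z$ is bounded, so the objective has bounded sublevel sets. Its infimum over a closed $K$ is therefore attained, which gives the last claim. ∎

### A.2 Proof of Lemma 2

It suffices to treat $n=4L$. Every absolute row sum of $Q_n$ is at most $11/2$, which gives the upper spectral bound. The definitions of $r,r'$ give

$$u_j=\sum_{i\ge j}2^{j-i}(r_i+r_i'+v_i+v_i'),\qquad u_j'=r_j'+v_j'+\tfrac12u_{j+1}.\tag{4}$$

Put $q=x^\top Q_nx$. Then $q\ge\|r\|^2+\|r'\|^2+\frac12\|v\|^2+\frac12\|v'\|^2$. By (4) and Cauchy–Schwarz, $\|u\|\le2\sqrt{6q}$ and $\|u'\|\le\sqrt{3q}+\sqrt{6q}$. Hence $\|x\|^2\le(24+18+2)q\le50q$.

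By (4), $(r,r',v,v')$ are coordinates for $x$. In them, $x^\top Q_nx+\alpha^\top x$ equals

$$\ell^2+\sum_j\big(r_j^2-2\phi_jr_j+r_j'^2-2\phi_j'r_j'+v_j^2+v_jv_j'+v_j'^2-2\xi_jv_j-2\xi_j'v_j'\big),\tag{5}$$

where $\ell=u_1/2=\sum_j2^{-j}(r_j+r_j'+v_j+v_j')$. Under a pattern, $v_jv_j'=0$. Setting the derivatives to zero gives the stated coordinates. Substituting them gives $\ell=\Lambda/D$ and (3). ∎

### A.3 Proof of Lemma 3

The points $p(U,y)$ share the same $D$ and the same value $\ell_0$ of $\ell$. Put $\tilde y_j=y_j-2^{-j}\ell_0$ for $j\in J$. This is a nonconstant affine function of $y$, so we may assume that it is nonzero.

Use the data of the frame, together with $\xi_j=y_j$ and $\xi_j'=y_j+\epsilon2^ja_j$ for $j\in J$. Set any unspecified datum to zero. The support indexed by $U$ then has the point $p(U,y+\epsilon\eta_U)$. By (3), its value is the sum of a constant, a linear function of $\mathbf 1_U$ with coefficients $O(\epsilon)$, and $\epsilon^2(\sum_{j\in U}a_j)^2/D$.

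For $j\in J$, give $v_j$ the penalty $\frac23\tilde y_j^2$ and $v_j'$ the penalty $\frac23\tilde y_j^2+O(\epsilon)$. All other penalties are zero. Choose the corrections so that the total value of support $U$ is $h_\epsilon+\epsilon^2F(U)/D$, with $h_\epsilon$ continuous in $\epsilon$. Define

$$f_\epsilon=D\,(t+\alpha^\top x+\beta^\top z-h_\epsilon).$$

This function has the required values. It is nonnegative on the supports that use exactly one twin in each cell of $J$.

For the other supports of $\mathcal P^J$, first take $\epsilon=0$. Replace $\ell^2$ in (5) by its lower bound $2\ell_0\ell-\ell_0^2$. This preserves the optimal value of each support $U$, because the value and gradient at its minimizer are unchanged. The new objective separates over cells, and the twins of $j\in J$ contribute

$$v_j^2+v_jv_j'+v_j'^2-2\tilde y_j(v_j+v_j')+\tfrac23\tilde y_j^2\cdot(\text{number of active twins}).$$

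With zero, one or two active twins, the minimum is $0$, $-\tilde y_j^2/3$ or $0$, respectively. Every other support therefore has value strictly above $h_0$. There are finitely many supports, so by continuity their values exceed $h_\epsilon$ for small $\epsilon$. ∎

### A.4 Proof of Lemma 4

Let $d=2$, and suppose that all nine disjoint entries are positive. Then all $A_U$ and $B_T$ are nonzero. Those with nonempty index have rank one, since each takes part in a zero entry.

Let $s_U$ be the slope of the range of $A_U$ and $b_T$ the slope of the kernel of $B_T$, allowing the value $\infty$. For nonempty $U,T$, the entry vanishes exactly when $s_U+\sum_{j\in U\cap T}g_j=b_T$. The zeros in columns $\{1\}$ and $\{2\}$ give $s_{\{1\}}=s_{\{1,2\}}=s_{\{2\}}=:s$ and $b_{\{2\}}=s+g_2$. If $s$ is finite, the zeros in column $\{1,2\}$ give $s+g_1=s+g_1+g_2$, so $g_2=0$. In both cases $b_{\{2\}}=s$. Thus $G(\{1\},\{2\})=0$, a contradiction.

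For $d>2$, join two of the nine disjoint pairs on $\{1,2\}$ if they share a row or a column. This graph is connected. Fix a spanning tree, which has eight edges. For an edge $e=\{(U_1,T_1),(U_2,T_2)\}$, define a matrix on the remaining $d-2$ elements by

$$G_e(U,T)=G(U_1\cup U,T_1\cup T)+G(U_2\cup U,T_2\cup T).$$

The two terms have the same $N$ and share either $A$ or $B$. Hence $G_e$ is sheared, and it has the required zeros.

Fix a disjoint pair $(U,T)$ on the remaining elements. By the case $d=2$, one of its nine disjoint extensions has entry zero. Root the tree there. Each positive extension has its own parent edge $e$, and $G_e(U,T)>0$ for that edge. Summing over $(U,T)$ and using induction gives the bound $8\cdot8^{(d-2)/2}$. ∎

### A.5 Proof of Proposition 1

Intersect $K$ with the indicator equations of the frame. The result lies in $\operatorname{conv}(\mathcal P^J)$, and we may assume that it is nonempty. Write it as $\pi(\mathcal L\cap\mathcal C)$, using a lift of size $m\le e^{c_1|J|}$. Append a diagonal entry fixed to one, at the cost of one unit of size.

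*Certificates.* Take $X^\circ$ in the relative interior of $\mathcal L\cap\mathcal C$. The smallest face of $\mathcal C$ containing $X^\circ$ contains every feasible point, and Slater's condition holds in this face. As in [8], conic duality gives, for each affine $f\ge0$ on $\mathcal P^J$, a matrix $B_f$ in this face with

$$f(\pi X)=\langle X,B_f\rangle\quad\text{for all }X\in\mathcal L\cap\mathcal C.\tag{6}$$

The appended entry absorbs the constant term. Taking $X=X^\circ$ shows that a bounded family of functions $f$ has bounded certificates $B_f$.

*A generic point.* The sets $Y_U=\{y:p(U,y)\in K\}$ are semialgebraic. Choose a semialgebraic lift $X_U(y)$ of $p(U,y)$ on $Y_U$, and extend it by zero. By standard semialgebraic geometry [3], almost every $y$ has a neighborhood on which:

- membership in each $Y_U$ is constant;
- each $X_U$ is continuously differentiable;
- each block of each sum of distinct matrices $X_U$ has constant rank.

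Fix such a $y$ for which Lemma 3 also holds, and suppose that the conclusion fails at $y$. Put $d=2\lfloor|J|/8\rfloor$. Hoeffding's inequality gives $\sum_{i<d}\binom{|J|}i\le2^{|J|}e^{-|J|/8}$. The Sauer–Shelah lemma [14] then yields a $d$-element set $I\subseteq J$ and a family $\mathcal F\subseteq\{U:y\in Y_U\}$ whose intersections with $I$ give each subset of $I$ exactly once.

For any test, any $U\in\mathcal F$ and small $\epsilon$, equation (6) gives

$$\epsilon^2F(U)=\langle X_U(y+\epsilon\eta_U),B_{f_\epsilon}\rangle.\tag{7}$$

We show that (7) forces $m\ge e^{\Omega(d)}$, which is a contradiction for small $c_1$.

*Second-order cone lifts.* For $T\subseteq I$, use the test $F_T(U)=(|U\cap T|-1)(|U\cap T|-2)$, which has $a=\mathbf 1_T$. Divide (7) by $\epsilon^2$. The contribution of each block is nonnegative, hence bounded. We claim that it tends to a sheared matrix along a subsequence.

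Fix a block. Write $X_U$ and $B_T^\epsilon$ for the corresponding $2\times2$ matrices, and put $\Sigma=\sum_{U\in\mathcal F}X_U$.

If $\Sigma$ has rank zero near $y$, the contribution is zero. If it has rank two, summing the contributions over $U$ shows that $\epsilon^{-2}B_T^\epsilon$ is bounded. A subsequential limit is then sheared with $g=0$.

If $\Sigma$ has rank one, rotate the block so that, for $y'$ near $y$,

$$X_U(y')=\lambda_U(y')\,(1,s(y'))^\top(1,s(y')),\qquad s(y)=0.$$

Here $s=\Sigma_{12}/\Sigma_{11}$ is differentiable and does not depend on $U$. With $g_j=2^j\partial_js(y)$, we have

$$\tau:=s(y+\epsilon\eta_U)/\epsilon\ \longrightarrow\ \sum_{j\in U\cap T}g_j.$$

The contribution equals $\lambda_U(y+\epsilon\eta_U)\,(1,\tau)\hat B_T^\epsilon(1,\tau)^\top$, where

$$\hat B_T^\epsilon=\operatorname{diag}(\epsilon^{-1},1)\,B_T^\epsilon\operatorname{diag}(\epsilon^{-1},1).$$

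The quadratic form $\hat B_T^\epsilon$ is bounded at $(0,1)$, because the certificates are bounded. It is also bounded at $(1,\tau)$ for a set $U$ with $\lambda_U(y)>0$, and such a set exists. Since $\tau$ is bounded, $\hat B_T^\epsilon$ is bounded. A subsequential limit is sheared with $A_{U\cap I}=\operatorname{diag}(\lambda_U(y),0)$.

Thus $(F_T(U))$ is a sum of $m+1$ sheared matrices. They are nonnegative, so each vanishes when $|U\cap T|\in\{1,2\}$. Their sum is positive on all disjoint pairs. Lemma 4 gives $m+1\ge(9/8)^{d/2}$.

*Semidefinite lifts.* We use [12, Main Theorem 4] in the following form. There are constants $c,\Delta>0$ such that, for every large $N$, some graph with $N$ vertices and maximum degree at most $\Delta$ has a stable-set polytope of semidefinite extension complexity at least $e^{cN}$. By [8], any representation of its slack matrix by inner products of positive semidefinite matrices needs order $e^{\Omega(N)}$.

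Take $N=\lfloor d/(1+\Delta)\rfloor$, and identify the vertices and edges with distinct elements of $I$. Number the edges by distinct positive integers $\nu(e)$. Following the usual knapsack encoding [13], write $\chi=\mathbf 1_U$ and set

$$w(U)=\sum_{e=\{i,j\}}4^{\nu(e)}(\chi_i+\chi_j+\chi_e-1).$$

This integer vanishes only if every bracket vanishes, because no nonzero bracket is divisible by four. So the vertex parts of the zeros of $w$ are exactly the stable sets.

For one sufficiently large $R$, the function $Rw^2+\psi$ is a test for every facet inequality $\psi\ge0$ of the stable-set polytope. These tests share the same vector $a$, and hence the same displacements. Fix one small $\epsilon$. On the zeros of $w$, equation (7) represents the slack matrix by matrices of order $m+1$. Hence $m\ge e^{\Omega(d)}$. ∎

### A.6 Proof of Proposition 2

Condition on the chain data. The variables $\xi_j,\xi_j'$ are then independent Gaussians with variance $1/4$ and means $\phi_j,\phi_j'$. Call their densities $f_{j,1},f_{j,2}$. Independently mark each active cell with probability

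$$\min\{f_{j,1}(y_j),f_{j,2}(y_j)\}/f_{j,\sigma_j}(y_j).$$

Given that a cell is marked, its twin is uniform and independent of $y_j$, and $y_j$ has a density.

The conditional probability of marking cell $j$ is $\frac23\int\min\{f_{j,1},f_{j,2}\}$, a positive function of $\alpha_{u_j'}$ alone. Unconditionally, the marks are therefore independent with a common absolute probability $\omega>0$. By Chernoff's bound, the set $J$ of marked cells has $|J|\ge\omega L/2$ except with probability $e^{-\omega L/8}$.

Now condition on the frame determined by $J$. The set $U$ is uniform and independent of $y$, and $y$ has a density. If $c_2\le c_1\omega/2$, Proposition 1 bounds the total probability by $e^{-\omega L/8}+e^{-\omega L/16}$. Taking also $c_2\le\omega/32$ proves the claim. ∎

### A.7 Proof of Proposition 3

Put $\theta=2^{-8k}$. Condition on $\|\alpha\|_\infty\le k$, an event of probability at least $(1-2e^{-k^2/2})^{4L}$. The coordinates remain independent, with densities at most $1/2$. All of $\phi_j,\phi_j',\xi_j,\xi_j'$ are at most $3k$ in absolute value.

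*Local approximation.* We use only patterns with no active twin in the first $9k$ cells. Let $\bar u_j,\bar u_j'$ be the chain values of the pattern with no twins at all. They depend only on the chain data. Define

$$\tilde u_j=\bar u_j+\sum_{i\in A,\ j\le i\le j+9k}2^{j-i}y_i.$$

Define $\tilde u_j'$ from $\bar u_j'$ in the same way, omitting the term $i=j$ when $\sigma_j=1$.

By Lemma 2, such a pattern changes $\ell$ by $O(k2^{-9k})$, and each active twin is within $O(k2^{-9k})$ of its datum. By (4), the chain values are within $O(k2^{-9k})$ of $\tilde u_j,\tilde u_j'$. For large $k$, these errors are at most $\theta$. The pattern is therefore $\theta$-stable if

$$|y_i|>2\theta\ \ (i\in A),\qquad|\tilde u_j|,|\tilde u_j'|>2\theta\ \ (j\le L).\tag{8}$$

*Good groups.* Split the cells into consecutive groups of $k$. Scan a group $\{b+1,\dots,b+k\}$ in order, and *select* cell $i$ if both of the following hold:

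- $|\xi_i'|>2\theta$;
- $2^{b-i}\xi_i$ is more than $2^{-6k}$ away from every $\{-1,0,1\}$-combination of the numbers $2^{b-h}\xi_h$ of the previously selected cells $h$ in the group.

Both data of a selected cell exceed $2\theta$ in absolute value. Distinct subset sums of the selected numbers $2^{b-i}\xi_i$ differ by more than $2^{-6k}$.

Given the chain data and the earlier cells, a cell is rejected with probability at most $3^k\cdot2^{1-6k}\cdot2^k+4\theta\le2^{-3k}$. Call a group *good* if at most $\kappa k$ of its cells are rejected. Given the chain data, the groups are independent. Each fails to be good with probability at most $2^k2^{-3\kappa k^2}\le2^{-\kappa k^2}$.

*The two ends.* We also require the following.

- (a) $|\bar u_j|,|\bar u_j'|>2^{-k/2}$ for $j\le8k$.
- (b) $|\tilde u_j|,|\tilde u_j'|>2\theta$ throughout the last group, for all $3^k$ patterns of that group.
- (c) The last group is good.

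Each $\bar u_j$ and $\bar u_j'$ is a linear form in $\alpha$. Its coefficient on its own datum has magnitude at least $1/12$, because $Q_n\preceq6I$. So (a) fails with probability $O(k2^{-k/2})$.

Each form in (b) has a coefficient of magnitude at least $2^{-k}$. Use the datum of a twin appearing in the sum if there is one, and the variable's own datum otherwise. So (b) fails with probability $O(k6^k\theta)$.

Thus (a)–(c) hold with probability at least $1/2$. They involve only the chain data and the twin data of the last group. Consequently, the norm bound, (a)–(c) and the goodness of all groups hold together with probability at least

$$(1-2e^{-k^2/2})^{4L}\cdot\tfrac12\,(1-2^{-\kappa k^2})^{L/k}\ge\tfrac12\exp(-2^{-\kappa k^2}L).$$

*Counting stable patterns.* Fix such data. Choose independent uniform states in the selected cells after cell $9k$, and state zero elsewhere. These patterns form at least a $3^{-9k-\kappa L}$ fraction of all patterns, and they satisfy the first part of (8).

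For $j\le8k$, the twins contribute at most $3k2^{-k}$ to $\tilde u_j$ and $\tilde u_j'$, so (a) gives (8). Condition (b) handles the last group.

Any other cell $j$ lies in a group ending at some $b$. The next group lies beyond cell $9k$ and has at least $k/2$ selected cells. Condition on the states of all other cells, and on which of these selected cells have state 2. The remaining choices give values of $\tilde u_j$ that differ by more than $2^{j-b}2^{-6k}\ge2^{-7k}>4\theta$. At most one of them violates (8). Averaging over the conditioning gives

$$\mathbb P_\sigma(|\tilde u_j|\le2\theta)\le\big(\tfrac13+\tfrac23\cdot\tfrac12\big)^{k/2}=(2/3)^{k/2}.$$

The same bound holds for $\tilde u_j'$.

There are at most $2L$ such events, and each shares cells with at most $40k$ others. Put $\zeta=2(2/3)^{k/2}$. For large $k$, each event has probability at most $\zeta(1-\zeta)^{40k}$. By the Lovász local lemma [1, Lemma 5.1.1], all are avoided with probability at least $(1-\zeta)^{2L}$. The fraction of stable patterns is therefore at least

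$$3^{-9k-\kappa L}(1-\zeta)^{2L}\ge e^{-2\kappa L},$$

since $L\ge k^2$ and $k$ is large. ∎

### A.8 Proof of Theorem 1

*Lower bound.* Set

$$\kappa=c_2/4,\qquad k=\min\Big\{\Big\lfloor\tfrac1{16}\log_2\tfrac1{50\beta_0}\Big\rfloor,\lfloor n^{1/3}\rfloor\Big\},\qquad q=2^{-\kappa k^2}.$$

Then $\theta=2^{-8k}$ satisfies $\theta^2\ge50\beta_0$. Let $L$ be the largest multiple of $k$ not exceeding $\min\{n/4,\ q^{-1/2}\log(n/\delta)\}$. For small $\beta^*$ and large $n_0$, the integer $k$ is large, $q\le c_2/4$, and $L\ge k^2$.

Take $N=\lfloor n/(4L)\rfloor\ge\max\{1,n/(8L)\}$ disjoint segments of $L$ cells. Let $K$ be $(\Gamma,\delta)$-exact. Let $K_i\subseteq\operatorname{conv}(\mathcal P_{4L})$ be its section with all indicators outside segment $i$ equal to zero. Let $H_i$ be the event that some $\theta$-stable pattern of segment $i$ has its point outside $K_i$.

By Lemma 1, exactness fails on $H_i$. These events depend on disjoint data, so $\prod_i(1-\mathbb P(H_i))\ge1-\delta$. Hence some $i$ has $\mathbb P(H_i)\le2\delta/N$. We claim that

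$$2\delta/N\le\tfrac14e^{-qL}.\tag{9}$$

If $qL\le1/2$, this follows from $\delta\le1/20$. Otherwise $q^{-1/2}<2\log(n/\delta)$, so $L\le2\log^2(n/\delta)$. Also $e^{-qL}\ge(\delta/n)^{1/2}$. For large $n$, inequality (9) now follows from $2\delta/N\le16L\delta/n$.

By Proposition 3 and (9), a random pattern of segment $i$ satisfies

$$\mathbb P_{\alpha,\sigma}(p_\sigma\in K_i)\ge\tfrac14e^{-(q+2\kappa)L}>e^{-c_2L}.$$

By Proposition 2, the set $K_i$, and hence $K$, has size greater than $e^{c_2L}$.

Finally, $L\ge\frac12\min\{n/4,\ q^{-1/2}\log(n/\delta)\}$. If $k=\lfloor n^{1/3}\rfloor$, this minimum is $n/4$. Otherwise $q^{-1/2}=e^{\Omega(\log^2(1/\beta_0))}$. This proves part 1.

*Upper bound.* The disjunction over all supports has size $O(n2^n)$. For the other bound, we use the notation of [5]. Apply its Proposition 1 with first moments and a fixed admissible $g>1$. Both $a_g$ and $p_0$ are $\Theta(\sqrt{\beta_0})$. The proofs of that proposition and of its Lemma 6 give $C_{\rm v}=2$ and $c_{\rm v}=p_R/(16D+8)$, where

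$$p_R=p_0\prod_{d\ge1}\max\{p_0,1-C_1g^{-d}\}^2,\qquad C_1=O(\beta_0^{-1/2}).$$

The integer $D$ only needs to satisfy $u:=e^{2/(2D+1)}/g<1$ and $2egC_1u^{D+2}(1-u)^{-2}\le p_R/8$.

Only $O(\log(1/\beta_0))$ factors have $C_1g^{-d}>1/2$, and the product of the others is bounded below by a constant. Thus $\log(1/p_R)=O(\log^2(1/\beta_0))$, and we may take $D=O(\log^2(1/\beta_0))$. Theorems 2 and 3 of [5] give size $O(nM2^M)$ with $M\le2+\log(2n/\delta)/c_{\rm v}$. This proves part 2. ∎

### A.9 Proof of Theorem 2

Let $L=\lfloor n/4\rfloor$, and let $K_1$ be the section of $K$ on the first $L$ cells. Almost surely, every pattern has all its support coordinates nonzero. By Lemma 1, each pattern is then uniquely optimal for some positive $\beta$. Exactness for all positive $\beta$ therefore puts every $p_\sigma(\alpha)$ in $K_1$. If $K$ has size at most $e^{c_2L}$, Proposition 2 bounds the probability of this event by $e^{-c_2L}$.

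The last assertion follows by taking $K=\operatorname{conv}(\mathcal P_n)$ and using the disjunctive upper bound. ∎

### A.10 Proof of Theorem 3

Constants in this proof may depend on $\beta_0$. We use [5, Lemma 2]: there are $\rho\in(0,1)$ and $\tau>0$ such that $\sum_j\rho^{|i-j|}|\alpha_j|\le\tau$ forces $z_i=z_{i+1}=0$ in every solution of (1) with $\beta\ge\beta_0\mathbf 1$.

Split the coordinates into a segment consisting of the first $L$ cells, a wall of $W$ coordinates, and a remainder. Put $Y=4+4\sqrt{50\beta_0}$, $J=[L]$, and let $0<\epsilon_0\le1$. For $U\subseteq J$, let $E_U$ be the set of segment and wall data such that:

- $(\phi,\phi',y)\in[Y,Y+1]^{3L}$, where $y$ is the active data for $U$;
- the gradient $\nabla$ at $p(U,y)$ has magnitude at most $\epsilon_0$ on the $L$ inactive twins and on the wall.

On $E_U$, Lemma 2 gives $0\le\ell\le\frac32(Y+1)$. All $r_j,r_j'$ and active twins are then at least $(Y-3)/4>\sqrt{50\beta_0}$. By (4), so are the chain variables. All these data are bounded by a constant independent of $L$ and $W$. After the first two wall coordinates, the wall data have magnitude at most $\epsilon_0$.

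Choose constants $W$ large and $\epsilon_0$ small, with $\epsilon_0^2<4\beta_0/50$. We can ensure that the segment and wall contribute at most $\tau/2$ to the weighted sum at the second-to-last wall coordinate. The remainder contributes at most $\tau/2$ with probability bounded below independently of $n$. Indeed, Markov's inequality controls all but a constant number of its terms, and those terms are independent of the rest.

Fix such remainder data. Almost surely the problem on the remainder has a unique solution, since different supports have different quadratic value functions. On $E_U$, the two forced zeros split (1) into two independent problems. By Lemma 1, the first has the unique solution $p(U,y)$, padded with zeros. In particular, the sets $E_U$ are disjoint.

Let $K'$ be the section of $K$ in which the wall is zero and the remainder equals its solution, with the remainder's quadratic cost subtracted from $t$. Jensen's inequality gives $K'\subseteq\operatorname{conv}(\mathcal P_{4L})$. Exactness on $E_U$ requires $p(U,y)\in K'$.

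Suppose that $L$ is large and $K$ has size at most $e^{c_1L}$. By Proposition 1, for almost every $(\phi,\phi',y)$ in the box, some $U$ has $p(U,y)\notin K'$. The change of variables from the active coordinates of $\alpha$ to $(\phi,\phi',y)$ has determinant $\pm8^{-L}$. Each inactive datum ranges over an interval of length $2\epsilon_0$.

Exactness therefore fails on a set of volume at least $(2\epsilon_0)^{L+W}$, on which the Gaussian density is at least $e^{-O(L)}$. Integrating over the remainder gives $\delta\ge e^{-C'L}$ for a constant $C'$. This is impossible for

$$L=\min\{\lfloor(n-W)/4\rfloor,\ \lfloor\log(1/\delta)/(2C')\rfloor\}.$$

Hence $K$ has size greater than $e^{c_1L}$, which proves the theorem. ∎
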